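# Constant-Competitive Online Capacitated General Matching with Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Online Capacitated General Matching with Knapsack (OCGMK), in which the vertices of a known graph arrive in an unknown fixed order, edge rewards are independent with known distributions, and the accepted edges must respect vertex capacities and one cost budget. Wu, Bao, Liang, and Wang (2026) obtained a competitive ratio of about $0.159/\beta$, where $\beta>1$ is the total edge cost divided by the budget. We propose the Online Bin Following (OBF) algorithm, which simulates a bin packing process and accepts the content of one random bin. OBF is $5/21\approx0.238$-competitive for all graphs, capacities, and costs. For explicitly listed finite distributions and fixed $\epsilon>0$, the ratio $5/21-\epsilon$ is attained in polynomial time. We also prove that no online algorithm exceeds $1/(3+\mathrm e^{-1})\approx0.297$, and that none exceeds $1/4$ against the fractional offline optimum.

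## 1 Introduction

In this paper, we improve the competitive ratio for OCGMK, a problem introduced by Wu et al. (2026). Vertices arrive one at a time, and each arrival reveals the rewards of its edges to earlier vertices. These edges must be accepted or discarded at once, subject to a ***capacity constraint*** at every vertex and a global ***knapsack constraint***.

The OCKA algorithm of Wu et al. has ratio $\gamma/(2\beta)$, where $\gamma=1/(3+\mathrm e^{-2})$ and $\beta>1$ is the total edge cost divided by the budget. The dependence on $\beta$ is inherent in that algorithm: its knapsack filter admits each edge with probability $\gamma/\beta$, even if one edge carries nearly all the reward. For unit capacities, the general Online Contention Resolution Scheme (OCRS) framework of Feldman, Svensson, and Zenklusen (2021) avoids $\beta$, but gives a ratio of about $0.051$.

Three difficulties stand in the way of a better constant. (i) ***Correlation:*** once the budget is charged only for edges that are actually matched, its consumption depends on which vertices are available. (ii) ***Fragmented batches:*** an arrival may request many edges, of which a history-dependent subset is available. (iii) ***Expensive edges:*** accepting even one cheap edge can block a valuable edge that needs the whole budget. Appendix A discusses related work and the ideas that we borrow.

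**Our Contribution** We address these difficulties with the OBF algorithm.

(i) We design a reference process that packs capacity-feasible edges into bins of size equal to the budget. We bound its expected number of bins however vertex availability and bin load are correlated.

(ii) We show how to accept one random bin online. This gives the ratio $5/21$, which exceeds $\gamma/(2\beta)$ by a factor of more than $1.49\beta$. For explicitly listed finite distributions, a polynomial-time implementation loses an arbitrarily small constant.

(iii) We prove an upper bound of $1/(3+\mathrm e^{-1})$ for all online algorithms. This is below the ratios achievable with capacities alone ($1/2$; Wu et al. 2026) and with a knapsack alone ($\gamma\approx0.319$; Jiang, Ma, and Zhang 2022). The combination is therefore strictly harder than either constraint.

In addition, for unit capacities, we locate the best ratio against the fractional offline optimum between $5/21$ and $1/4$.

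## 2 The OCGMK Problem

### 2.1 Problem Formulation

Let $G=(V,E)$ be a simple graph, and let $E(v)$ be the set of edges at $v$. Vertex $v$ has an integer capacity $c_v\ge1$. We scale the budget to $1$, and every edge has a known cost $d(e)\in(0,1]$. The rewards $r(e)\ge0$ are independent, with known discrete distributions of finite mean. We write $d(S)$ and $r(S)$ for sums over an edge set $S$. The offline problem is

$$
\mathbf P:\quad\max_{x\in\{0,1\}^E}\ \sum_e r(e)x_e\quad\text{s.t.}\quad\sum_{e\in E(v)}x_e\le c_v\ \ \forall v,\qquad\sum_e d(e)x_e\le1 .
$$

Its value is $\mathrm{OPT}$. Allowing $x\in[0,1]^E$ gives the *fractional offline optimum* $\mathrm{OPT}_{\mathrm f}$.

### 2.2 Online Environment and Competitive Ratio

An adversary fixes an order $\sigma$ of the vertices, which is hidden from the algorithm. In slot $t$, vertex $\sigma(t)$ arrives. The algorithm sees the rewards on the set $B_t$ of edges joining $\sigma(t)$ to earlier vertices, and irrevocably accepts a subset of $B_t$. The accepted edges must always be feasible for $\mathbf P$.

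An algorithm with total reward $\mathrm{ALG}$ is $\alpha$-competitive if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathbb E[\mathrm{OPT}]$ for every instance and order.

## 3 Algorithm Design

OBF has three phases in each slot. The ***Proposal*** phase chooses a set of desirable edges. The ***Reference Packing*** phase specifies how a simulated process with many bins treats this set. The ***Bin Following*** phase makes the actual decision.

### 3.1 Proposal Phase

A *proposal rule* computes a set $S_t\subseteq B_t$ from the rewards on $B_t$ and fresh randomness. In particular, different slots have independent proposals. For $e\in B_t$, let $y_e=\Pr\{e\in S_t\}$. The rule is *$\rho$-admissible*, for a number $\rho\le1$ known in advance, if $|S_t|\le c_{\sigma(t)}$ and $d(S_t)\le1$ always hold, and

$$
\sum_{e\in E(v)}y_e\le c_v\ \ \forall v,\qquad\sum_t\mathbb E[d(S_t)]\le\rho. \tag{1}
$$

Our default rule is the resampling rule of Ezra et al. (2020). Fix an optimal edge set $F(r)$ of $\mathbf P$ for every reward vector $r$. In slot $t$, let $\hat r$ agree with the observed rewards on $B_t$, sample its other entries afresh, and propose $S_t=F(\hat r)\cap B_t$. Since $\hat r$ is distributed as $r$, this rule is admissible with $\rho=\mathbb E[d(F(r))]$, and

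$$
\sum_t\mathbb E[r(S_t)]=\mathbb E[\mathrm{OPT}]. \tag{2}
$$

### 3.2 Reference Packing Phase

The *reference process* has a state $\xi=((n_v)_{v\in V},\ell)$, consisting of remaining capacities and the load of its current bin. Initially $n_v=c_v$ and $\ell=0$. Let $\xi_t$ be the state after slot $t$.

We write $\Pr_S$ and $\mathbb E_S$ for this process conditioned on $S_t=S$. The conditioning does not change the distribution of $\xi_{t-1}$, which is determined by the arrival order seen so far.

For a proposal $S$ of cost $d=d(S)$, define

$$
g=(2d-1)^+,\qquad
h=\begin{cases}2d,&d\le1/2,\\ 1,&1/2<d\le3/5,\\ d\ln(1/g),&d>3/5.\end{cases}
$$

The last expression decreases from $\frac35\ln5<1$ to $0$, so $h\in[0,1]$. We call $S$ *light* if $d\le1/2$ and *heavy* otherwise. A *step* on $S$ produces a set $A_t\subseteq S$ of *packed* edges as follows.

**Capacity Filter** Each edge $(u,\sigma(t))\in S$ independently *passes* with probability

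$$
\phi_u=\frac{n_u}{\max\{c_u,\,2\mathbb E[n_u]\}},
$$

where $n_u$ is taken from $\xi_{t-1}$. Each passed edge decreases the remaining capacity of both its endpoints by one. This is the seesaw probability of Wu et al. (2026) in a different form.

**Light Proposals** All passed edges are packed. If $\ell+d(A_t)\le1$, they join the current bin. Otherwise the process *restarts*: it closes that bin and opens a new one containing $A_t$. Remaining capacities are not reset. We set $p(S)=\Pr_S\{\text{restart}\}$ and $z(S)=0$.

**Heavy Proposals** We say that $S$ *fits* if $\ell\le1-d$. Let

$$
f=\Pr_S\{S\text{ fits}\},\qquad w=(2f-1)^+,\qquad a_e=2\Pr_S\{S\text{ fits},\ e\text{ passes}\}.
$$

If $S$ fits, each passed edge $e$ is independently packed into the current bin with probability $hw/a_e$, taken to be zero if $w=0$. If $S$ does not fit, nothing is packed. We set $p(S)=0$ and define the *shortfall* $z(S)=1-hw$.

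### 3.3 Bin Following Phase

Let $N_t$ be the number of restarts through slot $t$, and define

$$
M_t=2+2\mathbb E[N_t]+\sum_{s\le t}\mathbb E[z(S_s)],\qquad\Gamma=3+\frac{6\rho}5,\qquad R_t=\Gamma-M_{t-1}.
$$

The *mass* $M_t$ counts each bin twice, because the capacity filter passes half of the proposed edges, and counts each shortfall once. OBF is always *waiting*, *following*, or *stopped*. A waiting algorithm has accepted nothing, and a stopped algorithm accepts nothing further.

**Algorithm 1: OBF**

1. With probability $2/\Gamma$, begin following, holding the initial reference state. Otherwise begin waiting.
2. In each slot $t$, compute $S=S_t$ and act according to the mode at the start of the slot.
   - **Following.** Apply a step on $S$ to the held state. If it restarts, stop. Otherwise accept $A_t$ and hold the new state.
   - **Waiting, $S$ light.** With probability $2p(S)/R_t$, sample $(A_t,\xi_t)$ from the reference process conditioned on $S_t=S$ and on a restart in slot $t$. In that case, accept $A_t$ and begin following with state $\xi_t$.
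   - **Waiting, $S$ heavy.** With probability $z(S)/R_t$, accept all of $S$ and stop.

## 4 Competitive Ratio Analysis

We state our results here. Appendix B proves Theorem 1, Appendix C proves Theorem 2, and Appendix D proves Theorems 3 and 4.

**Theorem 1.** *(OBF Competitive Ratio) Let $\rho=\mathbb E[d(F(r))]\le1$ be the expected share of the budget used by the offline optimum. With the default proposal rule, OBF is always feasible and satisfies*

$$
\mathbb E[\mathrm{ALG}]=\frac{\mathbb E[\mathrm{OPT}]}{3+6\rho/5}\ \ge\ \frac5{21}\,\mathbb E[\mathrm{OPT}].
$$

Theorem 1 uses exact offline optima and exact expectations. Both can be avoided.

**Theorem 2.** *(Polynomial-Time Implementation) Suppose that the input is rational and the reward distributions have finite, explicitly listed supports. For every fixed $\epsilon>0$, OCGMK has a randomized polynomial-time $(5/21-\epsilon)$-competitive algorithm.*

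The next two theorems limit the room for further improvement.

**Theorem 3.** *(Upper Bound) No online algorithm has a competitive ratio above $1/(3+\mathrm e^{-1})$, even on forests with unit capacities and a known arrival order. For every $\rho_0>0$, no online algorithm has a ratio above $1/3$ on the instances with $\rho\le\rho_0$.*

Thus the guarantee of Theorem 1 is asymptotically optimal as $\rho\to0$.

**Theorem 4.** *(Fractional Benchmark) For unit capacities, a variant of OBF earns at least $\frac5{21}\mathbb E[\mathrm{OPT}_{\mathrm f}]$ in expectation. No online algorithm guarantees $\alpha\,\mathbb E[\mathrm{OPT}_{\mathrm f}]$ on all such instances for any $\alpha>1/4$.*

## 5 Conclusion

In this paper, we gave a $5/21$-competitive algorithm for OCGMK by following one bin of a simulated packing. We have not determined the optimal ratio, which lies between $0.238$ and $0.297$. By Theorem 4, a guarantee above $1/4$ would have to use the integrality of the offline optimum.

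## A Related Work

### A.1 Online Prophet Matching

Ezra et al. (2020) obtained the optimal ratio $1/2$ for unit-capacity matching under general vertex arrivals. Wu et al. (2026) extended it to arbitrary capacities and added the knapsack constraint. Our proposal rule and capacity filter come from these papers. MacRury, Nuti, and Vondrák (2026) obtained the ratio $1/(k+1)$ for $k$-matchoids, which include vertex capacities but not a knapsack.

### A.2 Online Knapsack Problem

For a knapsack alone, Dütting et al. (2020) obtained $1/5-\epsilon$. Jiang, Ma, and Zhang (2022) obtained $1/(3+\mathrm e^{-2})$, which is tight against the ex-ante relaxation. We share with the latter work, and with Alaei (2014), the idea of basing decisions on the distribution of the state. Keeping the knapsack empty with constant probability, and ending a hard instance with a rare item of full size, are also ideas found in Jiang, Ma, and Zhang.

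### A.3 Online Contention Resolution Scheme

Feldman, Svensson, and Zenklusen (2021) combine greedy OCRSs by multiplying their guarantees. For unit-capacity matching with a knapsack, this gives $\max_{0\le b\le1/2}b\,\mathrm e^{-2b}\frac{1-2b}{2-2b}\approx0.051$, against a stronger adversary than ours. Dütting et al. (2026) also combine matroid and knapsack schemes multiplicatively.

Our packing of light proposals is Next Fit (Johnson 1973). Covering a fractional solution by a few feasible solutions and choosing one is a familiar offline technique (Carr and Vempala 2002). Here both the cover and the choice are made online.

## B Competitive Ratio Analysis

Fix a $\rho$-admissible proposal rule. We first analyze a single step (Lemmas 1–2), then bound the mass (Lemmas 3–4), and finally analyze OBF (Lemmas 5–6).

### B.1 Analysis of One Step

**Lemma 1.** *(Coverage) The reference process is well defined and always has $n_v\ge0$ and $\ell\le1$. For every $e\in S$, we have $\Pr_S\{e\text{ passes}\}=1/2$ and*

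$$
2\Pr_S\{e\in A_t\}+z(S)=1. \tag{3}
$$

*Proof.* The arriving vertex has its full capacity, and $|S|\le c_{\sigma(t)}$. An earlier vertex $u$ meets at most one edge of $S$, which cannot pass when $n_u=0$. Hence capacities stay nonnegative. The bound $\ell\le1$ holds by construction.

Suppose that the passing probability was $1/2$ in all earlier slots. Then (1) gives $\mathbb E[n_u]\ge c_u-\frac12\sum_{e\in E(u)}y_e\ge c_u/2$, so $\mathbb E[\phi_u]=1/2$. This completes the induction and proves (3) for light $S$.

For heavy $S$, we have $a_e\ge2(f-\frac12)^+=w$. Thus $hw/a_e$ is a probability, and $2\Pr_S\{e\in A_t\}=hw=1-z(S)$. □

Let $Y_t=\sum_{s\le t}d(A_s)$ be the total packed cost. Define the *credit* $q_t=(1-2Y_t)^+$, and let $\theta_t=2\mathbb E[q_t]-1$. Set $b(S)=hg(1-w)$ for heavy $S$, and $b(S)=0$ for light $S$.

**Lemma 2.** *(Credit Consumption) For every possible proposal $S$ in slot $t$,*

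$$
2\mathbb E_S[q_{t-1}-q_t]\ge h\,\theta_{t-1}-b(S).
$$

*Proof.* **Overview:** An edge fails the filter on only half of the sample paths, and the credit on each path is at most one. This limits the effect of any correlation between credit and availability.

**Detailed Proof:** Write $q=q_{t-1}$, $\theta=\theta_{t-1}$, and $D=d(A_t)\le d$. Then $q_{t-1}-q_t=\min\{q,2D\}$.

***Case 1: $S$ is light.*** Both $q$ and $2D$ lie in $[0,1]$, so $\min\{q,2D\}\ge2Dq$. For $e\in S$, Lemma 1 gives

$$
2\mathbb E_S[q\mathbf 1_{\{e\text{ passes}\}}]\ge2\mathbb E[q]-2\Pr_S\{e\text{ does not pass}\}=\theta .
$$

Multiplying by $2d(e)$ and summing yields $2\mathbb E_S[2Dq]\ge2d\theta=h\theta$.

***Case 2: $S$ is heavy.*** Since $D/d\le1$ and $q/d\le2$, we have $\min\{q,2D\}\ge qD/d$. It therefore suffices to prove, for each $e\in S$, that

$$
2\mathbb E_S[q\mathbf 1_{\{e\in A_t\}}]\ge h\big(\theta-g(1-w)\big), \tag{4}
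$$

and then average with weights $d(e)/d$.

When $S$ does not fit, $Y_{t-1}\ge\ell>1-d$, so $q\le g$. Consequently,

$$
2\mathbb E_S[q\mathbf 1_{\{S\text{ fits}\}}]\ge\theta+1-2g(1-f). \tag{5}
$$

If $w=0$, then $f\le1/2$. The left side of (5) is at most $2f$, so $\theta\le g+(2f-1)(1-g)\le g$. The right side of (4) is then nonpositive.

If $w>0$, let $\kappa=(w/a_e)\mathbf 1_{\{S\text{ fits},\ e\text{ passes}\}}$. The variable $\mathbf 1_{\{S\text{ fits}\}}-\kappa$ is nonnegative and has mean $f-w/2=1/2$. Using $q\le1$, (5), and $2(1-f)=1-w$, we obtain

$$
2\mathbb E_S[q\kappa]\ge2\mathbb E_S[q\mathbf 1_{\{S\text{ fits}\}}]-1\ge\theta-g(1-w).
$$

The left side of (4) equals $2h\,\mathbb E_S[q\kappa]$, which proves (4). □

### B.2 Analysis of the Mass

**Lemma 3.** *(Choice of $h$) For every $d\in(0,1]$,*

$$
\exp(-h/d)-\frac{g(1-h)}d\le\frac15 .
$$

*Proof.* For $d\le3/5$, the second term vanishes and the first is at most $\exp(-5/3)<0.19$. For $d>3/5$, the expression equals

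$$
\psi(g)=g-g\ln g-\frac{2g}{1+g}.
$$

The AM–GM inequality gives $(1+g)^3\ge27g/4$, so

$$
\psi''(g)=-\frac1g+\frac4{(1+g)^3}\le-\frac{11}{27g}.
$$

Moreover, $\psi(1/3)=\frac{1+\ln3}3-\frac12<0.19954$ and $\psi'(1/3)=\ln3-\frac98\in(-0.027,0)$. For $g\ge1/3$, concavity gives $\psi(g)\le\psi(1/3)$. On $(0,1/3]$ we have $\psi''\le-1$, so for $0\le s<1/3$,

$$
\psi(\tfrac13-s)\le0.19954+0.027s-\tfrac12s^2\le0.19954+0.00037<\tfrac15 .\qquad\square
$$

**Lemma 4.** *(Mass Bound) For every $t\ge0$, we have $M_t\le1+\theta_t+2\rho$ and $M_t\le2+6\rho/5$.*

*Proof.* **Overview:** We charge restarts to the packed cost. Lemma 2 controls the remaining credit, and Jensen's inequality reduces any mixture of proposal costs to Lemma 3.

**Detailed Proof:** Only light proposals cause restarts, so every closed bin has load above $1/2$. The last closed bin and the current bin together have load above $1$. Thus $N_t\ge1$ implies $Y_t>1+(N_t-1)/2$. In all cases,

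$$
N_t\le(2Y_t-1)^+=2Y_t-1+q_t .
$$

It follows that $2+2\mathbb E[N_t]\le1+\theta_t+4\mathbb E[Y_t]$. By (3), for light and heavy proposals alike,

$$
4\mathbb E_S[d(A_t)]+z(S)=2d-g\,z(S)=2d-g(1-h)-b(S). \tag{6}
$$

Let $g_s$ and $h_s$ be the values of $g$ and $h$ at $S_s$, and let $\rho_t=\sum_{s\le t}\mathbb E[d(S_s)]\le\rho$. Taking expectations in (6) and summing over slots gives

$$
M_t\le1+\theta_t+2\rho_t-\sum_{s\le t}\mathbb E\big[g_s(1-h_s)+b(S_s)\big]. \tag{7}
$$

The subtracted terms are nonnegative, which proves the first claim.

Lemma 2 gives $\theta_s\le(1-\mathbb E[h_s])\theta_{s-1}+\mathbb E[b(S_s)]$. Since $\theta_0=1$, $h_s\in[0,1]$, and $b\ge0$, induction yields

$$
\theta_t\le\exp\Big(-\sum_{s\le t}\mathbb E[h_s]\Big)+\sum_{s\le t}\mathbb E[b(S_s)]. \tag{8}
$$

Let $\nu$ be the measure that assigns weight $d\sum_{s\le t}\Pr\{d(S_s)=d\}$ to each cost $d\in(0,1]$. Its total weight is $\rho_t\le1$, and $\sum_{s\le t}\mathbb E[h_s]=\int(h/d)\,\mathrm d\nu$. We place the remaining weight $1-\rho_t$ on the exponent zero and apply Jensen's inequality:

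$$
\exp\Big(-\int\frac hd\,\mathrm d\nu\Big)\le1-\rho_t+\int\exp(-h/d)\,\mathrm d\nu .
$$

Combining this with (7), (8), and Lemma 3 gives

$$
M_t\le2+\rho_t+\int\Big(\exp(-h/d)-\frac{g(1-h)}d\Big)\mathrm d\nu\le2+\frac{6\rho_t}5 .\qquad\square
$$

### B.3 Competitive Ratio of the OBF Algorithm

**Lemma 5.** *(Validity of the Entry Probabilities) For every slot $t$ and possible proposal $S$, we have $z(S)\le1\le R_t$ and $2p(S)\le R_t-1/5$.*

*Proof.* The second bound of Lemma 4 gives $R_t\ge1$. A restart requires $\ell>1/2$, and hence $q_{t-1}=0$. Therefore $2p(S)\le2\mathbb E[1-q_{t-1}]=1-\theta_{t-1}$. The first bound of Lemma 4 gives $R_t\ge2-\theta_{t-1}-4\rho/5\ge6/5-\theta_{t-1}$. □

**Lemma 6.** *(Acceptance Probability) OBF is always feasible. Conditioned on $S_t$ and the rewards on $B_t$, it accepts each edge of $S_t$ with probability $1/\Gamma$.*

*Proof.* **Overview:** Whenever a restart stops some following sample paths, waiting paths of the same total probability replace them.

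**Detailed Proof:** A heavy proposal accepted while waiting is the entire output, and it is feasible by admissibility. While OBF follows, the cost of its accepted edges equals $\ell\le1$, and the number of its accepted edges at $v$ is at most $c_v-n_v\le c_v$. These properties hold when following begins and are preserved by every step without a restart. Hence OBF is feasible.

We prove by induction that, after slot $t$,

$$
\Pr\{\text{waiting}\}=1-\frac{M_t}\Gamma,\qquad\Pr\{\text{following with state }\xi\}=\frac2\Gamma\Pr\{\xi_t=\xi\}. \tag{9}
$$

This holds for $t=0$. In slot $t$, condition on $S_t=S$ and on the rewards on $B_t$. These are independent of the earlier behavior of OBF.

By induction, the following paths produce each outcome $(A_t,\xi_t)$ without a restart with $2/\Gamma$ times its probability under $\Pr_S$. The waiting paths have probability $R_t/\Gamma$. They begin following with total probability $(R_t/\Gamma)(2p(S)/R_t)=2p(S)/\Gamma$, using the distribution conditioned on a restart. They therefore produce each outcome with a restart with $2/\Gamma$ times its probability under $\Pr_S$. Averaging over $S$ proves the second identity in (9).

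The probability of leaving the waiting mode is $(2p(S)+z(S))/\Gamma$. Its average over $S$ is $(M_t-M_{t-1})/\Gamma$, which proves the first identity.

The same accounting shows that $e\in S$ is accepted with probability

$$
\frac{2\Pr_S\{e\in A_t\}+z(S)}\Gamma, \tag{10}
$$

which equals $1/\Gamma$ by (3). □

*Proof of Theorem 1.* Lemma 6 gives $\mathbb E[\mathrm{ALG}]=\Gamma^{-1}\sum_t\mathbb E[r(S_t)]$. The theorem follows from (2) and $\Gamma\le21/5$. □

## C Polynomial-Time Implementation

This section proves Theorem 2. We may assume that $\epsilon$ is small. All constants in $O(\cdot)$ are absolute.

### C.1 Computing Proposals

We combine partial enumeration (Sahni 1975) with the sorting argument of Shmoys and Tardos (1993). Let $k=\lceil1/\epsilon\rceil$. For a reward vector $r$, consider the pairs $(W,\chi)$ such that:

- $W\subseteq E$ has at most $k$ edges, and $\chi\in[0,1]^{E\setminus W}$;
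- $\mathbf 1_W+\chi$ satisfies the capacity and budget constraints;
- $\chi_e=0$ whenever $r(e)>r(W)/k$.

Solving one linear program for each $W$, we find a pair of maximum reward by a fixed deterministic procedure. Its reward is at least $\mathrm{OPT}$. Indeed, $W$ may consist of the $k$ most valuable edges of an optimal solution, or of the whole solution if it has fewer edges, with $\chi$ indicating the rest.

In slot $t$, compute this pair for $\hat r$. Put $K'=1-d(W)$ and $m_t=\sum_{e\in B_t\setminus W}d(e)\chi_e$. Starting at zero, lay out consecutive half-open intervals of lengths $\chi_e$, for $e\in B_t\setminus W$, in nonincreasing order of cost. Draw $U$ uniformly from $[0,1)$ and select the edges whose intervals contain one of $U,U+1,\dots$. If their total cost exceeds $K'$, drop the first. Propose the remaining edges together with $W\cap B_t$.

Each edge is selected with probability $\chi_e$. At most $\lceil\sum_{e\in B_t\setminus W}\chi_e\rceil$ edges are selected, so the capacity of $\sigma(t)$ is respected. For $j\ge1$, the edge at $U+j$ costs at most the average cost over $[j-1,j)$. Thus the selected edges other than the first cost at most $m_t\le K'$ in total. Since $\mathbf 1_W+\chi$ satisfies the constraints, (1) holds with $\rho=1$, and the rule is $1$-admissible.

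If $K'=0$, then $\chi=0$ and nothing is dropped. Otherwise, by Markov's inequality, a drop has probability at most $m_t/K'$, and it loses at most $\hat r(W)/k$. In every slot $\hat r$ is distributed as $r$. For a fixed $r$, we have $\sum_tm_t\le K'$ and $r(W)\le\mathrm{OPT}$. Hence

$$
\sum_t\mathbb E[r(S_t)]\ge(1-\epsilon)\,\mathbb E[\mathrm{OPT}]. \tag{11}
$$

### C.2 Estimating the Reference Process

Let $\delta=\epsilon/(C|V|)$ for a sufficiently large constant $C$. Before slot $t$, simulate $L$ independent runs through slot $t-1$, using simulated rewards and the estimates stored for earlier slots. Store the resulting states.

Replace $\mathbb E[n_u]$, $f$, and $a_e=2\mathbb E[\phi_u\mathbf 1_{\{\ell\le1-d\}}]$ by their averages $\hat n_u$, $\hat f$, and $\hat a_e$ over these states, where $e=(u,\sigma(t))$. With $\hat w=(2\hat f-1)^+$, use the shortfall $1-h\hat w$ and the packing probability $h\pi_e$, where $\pi_e=\min\{1,\hat w/\hat a_e\}$. We take $\pi_e=0$ if $\hat a_e=0$.

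The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that an empirical distribution function from $L$ independent samples has uniform error above $s$ with probability at most $2\exp(-2Ls^2)$. Each $n_u$ has at most $|V|$ possible values $j$. For every $t$, $u$, and $j$, apply the inequality to the variable that equals $\ell$ if $n_u=j$ and equals $2$ otherwise, with $s=\delta/|V|$.

By a union bound, some $L=\mathrm{poly}(|V|,1/\delta)$ ensures the following with probability at least $1-\delta$: in all slots and for all proposals, the estimates of $\mathbb E[n_u]/c_u$, $f$, and $a_e/2$ have error at most $\delta$. Fix stored samples with this property, which is independent of the real rewards. They define a modified reference process, and all expectations below refer to it.

An edge at $u$ passes with probability $\mathbb E[n_u]/\max\{c_u,2\hat n_u\}\le\frac12+\delta$. By (1), this implies $\mathbb E[n_u]\ge(\frac12-\delta)c_u$ in every slot. Whichever term attains the maximum, the passing probability is then at least $\frac12-\delta$. It follows that $a_e\ge w-2\delta$ and

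$$
a_e\pi_e=\min\{\hat a_e,\hat w\}+O(\delta)=w+O(\delta).
$$

Thus (3) holds up to $O(\delta)$. Replacing $w/a_e$ by $\pi_e$ in the definition of $\kappa$ shows that Lemma 2 holds up to $O(\delta\,d(S))$, and so does (6). Here we use $d(S)>1/2$ for heavy proposals.

By (1), these errors total $O(\delta)$ in (7) and (8). Both bounds of Lemma 4 therefore hold up to $O(\delta)$. If we set $\Gamma=21/5+\epsilon$, Lemma 5 holds as stated. The derivation of (10) is unchanged, so each proposed edge is accepted with conditional probability at least $(1-O(\delta))/\Gamma$.

### C.3 Sampling the Entry Decisions

It remains to implement the waiting rules. The mass $M_{t-1}$ is the mean of a variable that can be simulated and is bounded by $2+2|V|$. By Hoeffding's inequality, polynomially many runs give an estimate $\hat R_t$ within $\delta$ of $R_t$, except with probability $\delta$. We raise the estimate to $1$ if it is smaller. For heavy $S$, we use the probability $z(S)/\hat R_t$.

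For light $S$, simulate $L$ fresh states and apply a step on $S$ to each. Choose at most one outcome, giving each outcome with a restart probability $2/(L\hat R_t)$. If these probabilities sum to more than one, keep waiting. By the margin $1/5$ in Lemma 5 and Hoeffding's inequality, this exception has probability $O(\delta)$. Apart from it, each restart outcome is chosen with $2/\hat R_t$ times its probability under $\Pr_S$.

For every $S$, the waiting rule is thus reproduced within total variation distance $O(\delta)$. These approximations do not alter the reference process. Over all slots, they change each conditional acceptance probability by $O(|V|\delta)$. Polynomially many bits of precision for the random draws add an error of at most the same order.

Feasibility does not depend on the accuracy of any estimate. By (11), the resulting polynomial-time algorithm is $(5/21-O(\epsilon))$-competitive. Rescaling $\epsilon$ proves Theorem 2. □

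## D Upper Bounds

For a large integer $k$, let $\eta=k^{-2}$ and $m=k^4$. For $0\le j\le k$, define

$$
s_j=\eta(4m)^{j-k-1},\qquad\tau_j=m(s_0+\dots+s_j).
$$

Then $\tau_{j-1}<s_j$ for $j\ge1$, and $\tau_k<\eta$.

All capacities are one. First, $m$ *centers* arrive. Each edge joins a center to a new leaf, and the leaves arrive in the order below. A random reward is zero unless the edge *succeeds*.

1. **Stage $0$.** Every center has an edge of cost $s_0$ and sure reward $1/m$.
2. **Stages $j=1,\dots,k$.** Every center has an edge of cost $s_j$ that succeeds with probability $\eta$ and then pays $1/(km\eta)$.
3. **Expensive edges.** For every type $j=1,\dots,k$, every center has an edge of cost $1-\tau_j$ that succeeds with probability $1/(km)$ and then pays $1$.
4. **Last edge.** One edge of cost $1$ succeeds with probability $\eta$ and then pays $1/\eta$.

Edges in stages $0,\dots,k$ are called *cheap*. If strictly positive rewards are required, zeros can be replaced by sufficiently small positive numbers without changing the limits below.

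**Lemma 7.** *(Online Reward) Every online algorithm earns at most $1+2/k$ in expectation on this instance.*

*Proof.* **Overview:** Each additional cheap stage that the algorithm uses blocks one expensive type of the same expected value.

**Detailed Proof:** Let $\lambda$ be the fraction of centers left free after stage $0$. Let $Z_j$ be the total reward of the stage-$j$ edges at these centers. Given this set of centers, $Z_j$ has mean $\lambda/k$ and variance at most $1/(k^2m\eta)=k^{-4}$. Hence $Z=\sum_{j=1}^k|Z_j-\lambda/k|$ has mean at most $1/k$.

Condition on the history through stage $k$. If nothing has been accepted, at most one more edge can be accepted. An expensive edge pays at most $1$, and the last edge has mean $1$ independently of the past. The conditional expected reward is therefore at most $1$.

Otherwise, let $j\in\{0,\dots,k\}$ be the last stage in which an edge was accepted. The reward so far is at most $1-\lambda+j\lambda/k+Z$. The last edge no longer fits, and neither does any expensive edge of type below $j$. At most $k-j+1$ types remain, and each has expected total reward at most $\lambda/k$ at the free centers. The conditional expected total is at most $1+1/k+Z$. Taking expectations proves the lemma. □

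**Lemma 8.** *(Offline Reward) As $k\to\infty$, we have $\mathbb E[\mathrm{OPT}]\ge3+\mathrm e^{-1}-o(1)$.*

*Proof.* At a given center, let *rule $j$* take a successful edge from stages $1,\dots,j$ if one exists, and the stage-$0$ edge otherwise. The two cases have probabilities at least $j\eta(1-1/k)$ and $1-1/k$, respectively. The rule therefore earns at least $(1-1/k)(1+j/k)/m$ in expectation, at cost at most $s_j$.

If the last edge succeeds, take it. This contributes $1$ to the expectation. Otherwise, let $J$ be the largest type of a successful expensive edge, with $J=0$ if there is none. If $J\ge1$, take one such edge and apply rule $J$ at all other centers, at total cost at most $1-\tau_J+ms_J\le1$. If $J=0$, apply rule $k$ at every center.

Since $J$ is independent of the cheap rewards and of the last edge,

$$
\mathbb E[\mathrm{OPT}]\ge1+(1-o(1))\big(2+\mathbb E[J]/k\big).
$$

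Finally, $\Pr\{J\ge j\}\ge1-\exp(-(k-j+1)/k)$, so

$$
\frac{\mathbb E[J]}k\ge\frac1k\sum_{i=1}^k\big(1-\mathrm e^{-i/k}\big)\ge\int_0^1(1-\mathrm e^{-s})\,\mathrm ds=\mathrm e^{-1}.\qquad\square
$$

*Proof of Theorem 3.* The first claim follows from Lemmas 7 and 8 as $k\to\infty$.

For the second, delete the expensive edges. Lemma 7 still applies. Taking the last edge when it succeeds, and otherwise applying rule $k$ everywhere, earns $3-o(1)$. An optimal solution uses the last edge only when it succeeds, so $\rho\le\eta+\tau_k<2\eta\to0$. □

*Proof of Theorem 4.* For the guarantee, fix an optimal fractional solution $x(r)$ for every $r$. With unit capacities, $\sum_{e\in B_t}x_e(\hat r)\le1$. We may therefore propose the single edge $e\in B_t$ with probability $x_e(\hat r)$, and nothing with the remaining probability. This rule is $1$-admissible, and its total expected reward is $\mathbb E[\mathrm{OPT}_{\mathrm f}]$. Lemma 6 gives the ratio $5/21$.

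For the upper bound, replace all expensive edges by one edge of cost $1$ and sure reward $1$ between two new vertices. An algorithm that accepts a cheap edge can accept neither edge of cost $1$, so it earns at most $(1-\lambda)+\lambda+Z$. Otherwise its conditional expected reward is at most $1$, as in Lemma 7. Hence $\mathbb E[\mathrm{ALG}]\le1+1/k$.

A fractional solution can take the last edge when it succeeds. When it fails, the solution can apply rule $k$ at every center, at cost below $\eta$, and take a $1-\eta$ fraction of the new edge. Thus $\mathbb E[\mathrm{OPT}_{\mathrm f}]\ge4-o(1)$. □

## References

Alaei, S. 2014. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2): 930–972.

Carr, R.; and Vempala, S. 2002. Randomized metarounding. *Random Structures & Algorithms*, 20(3): 343–352.

Dütting, P.; Feldman, M.; Gal-Tzur, Y.; and Kesselheim, T. 2026. Online multi-agent contracts. arXiv:2608.18241.

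Dütting, P.; Feldman, M.; Kesselheim, T.; and Lucier, B. 2020. Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs. *SIAM Journal on Computing*, 49(3): 540–582.

Ezra, T.; Feldman, M.; Gravin, N.; and Tang, Z. G. 2020. Online stochastic max-weight matching: Prophet inequality for vertex and edge arrival models. In *Proceedings of the ACM Conference on Economics and Computation*, 769–787.

Feldman, M.; Svensson, O.; and Zenklusen, R. 2021. Online contention resolution schemes with applications to Bayesian selection problems. *SIAM Journal on Computing*, 50(2): 255–300.

Jiang, J.; Ma, W.; and Zhang, J. 2022. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 1221–1246.

Johnson, D. S. 1973. *Near-Optimal Bin Packing Algorithms*. Ph.D. thesis, MIT.

MacRury, C.; Nuti, P.; and Vondrák, J. 2026. Prophet inequalities and online contention resolution for matchoids. arXiv:2609.20939.

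Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3): 1269–1283.

Sahni, S. 1975. Approximate algorithms for the 0/1 knapsack problem. *Journal of the ACM*, 22(1): 115–124.

Shmoys, D. B.; and Tardos, É. 1993. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62: 461–474.

Wu, R.; Bao, W.; Liang, B.; and Wang, H. 2026. Online capacitated general matching with knapsack. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 40. doi:10.1609/aaai.v40i43.40968.
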